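# One Kernel per Bit Is Enough: Optimality of Bit Allocation in Multi-Kernel Locality-Sensitive Hashing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-kernel locality-sensitive hashing divides the bits of a hash key among several kernels, so that each bit is a random hyperplane in a single feature space. We ask whether a bit could do better by looking at several kernels at once. Consider any binary code computed from Gaussian projections in the feature spaces of normalized kernels. We prove that there is a single randomized bit allocation whose expected Hamming distance, relative to the distance between unrelated images, is no larger on every pair of images with nonnegative kernel values. The result is exact and holds for any number of kernels. It extends the balanced case of Borell's noise stability theorem from one correlation to arbitrary mixtures of nonnegative coordinate-wise correlations. The proof combines a new delay inequality for noise sensitivity with a maximum principle. As a consequence, when each query has one relevant image and an orthogonal background, bit allocation maximizes expected mean Average Precision among all such codes with independent balanced bits.

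**Categories and Subject Descriptors:** H.3.3 [Information Storage and Retrieval]: Retrieval models; G.3 [Probability and Statistics]: Stochastic processes

**General Terms:** Algorithms, Theory

**Keywords:** Locality-sensitive hashing, Multiple kernels, Bit allocation, Gaussian noise stability

## 1. INTRODUCTION

Images can be compared by color, texture, shape and many other cues, each of which defines a kernel. The useful cue changes from one query to the next, but a hash key must be fixed before the queries arrive. One key therefore has to serve many patterns of similarity.

Xia, Wu, Hoi and Jin [17] address this with Boosting Multi-Kernel Locality-Sensitive Hashing (BMKLSH). Their scheme gives $b_l$ of the $b$ bits to kernel $l$, makes each of these bits a random hyperplane for that kernel, and learns the numbers $b_l$ by boosting. In their experiments it outperforms hashing a weighted sum of the kernels.

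This design searches a very small family of codes, since no bit ever sees two kernels. A bit could instead use a product of kernels, take a vote among them, or let a color feature decide which texture feature to threshold. It could be a neural network fed with projections from all the feature spaces. We ask: *how much is lost by restricting each bit to one kernel?*

We show that nothing is lost in separating similar images from unrelated ones. Let $D(s)$ be the expected Hamming distance between two images whose normalized kernel values are $s=(s_1,\dots,s_m)$. Thus $D(0)$ is the distance between unrelated images. For every code computed from Gaussian projections, we find a probability vector $w$ such that

$$D(s)\ \ge\ D(0)\sum_{l=1}^m w_l\,\frac{2}{\pi}\arccos s_l\qquad\text{for all } s\in[0,1]^m. \tag{1}$$

Allocating bits in the proportions $w$ gives equality in (1). The main point is that $w$ does not depend on $s$, so one allocation matches or beats the given code on all queries at once.

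Section 2 discusses earlier work. Section 3 analyzes a general multi-kernel bit, and Section 4 proves (1). Section 5 derives consequences for boosting, for Average Precision, and for schemes that do not use projections. Section 6 concludes.

## 2. RELATED WORK

The relevant literature falls into two groups: constructions of kernel hash functions, and limits on what a hash function can achieve.

In the first group, Charikar [3] introduced hashing by random hyperplanes, which separate two vectors at angle $\theta$ with probability $\theta/\pi$. Kernelized LSH (KLSH) [10] approximates such a hyperplane using only kernel evaluations, and Jiang, Que and Kulis [7] analyze this approximation. Wang et al. [16] share the bits equally among several kernels, and Xia et al. [17] learn the shares. Pronobis et al. [14] design codes for weightings chosen at query time. These works do not compare bit allocation with arbitrary ways of combining kernels.

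Our study belongs to the second group. Lower bounds for LSH such as [1, 13] concern a single distance. The closest result is Borell's theorem [2], which implies (1) for $m=1$. Its later proofs and refinements [4, 6, 9, 11] use one correlation for all coordinates. Neeman's multidimensional version [12] allows more than two Gaussian vectors, but still treats all coordinates alike.

These tools give only parts of (1) when $m>1$.

- Borell's theorem and monotonicity give $D(s)\ge D(0)\min_l\frac2\pi\arccos s_l$. This bound chooses a kernel separately for each pair, and it vanishes as soon as one $s_l$ equals 1.
- A spectral argument in the style of [13] gives (1) with $1-s_l$ in place of $\frac2\pi\arccos s_l$. This loses an unbounded factor for close pairs.
- The subadditivity argument of Kindler and O'Donnell [9] gives the sharp bound for special lists of pairs, such as those whose angles add up to a right angle in every kernel.

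To our knowledge, (1) is new even for $m=2$. Our proof borrows three ideas. The martingale in Section 3.3 and the bound on its speed are Eldan's [4], although we give each kernel its own clock. Lemma 3 is a continuous instance of Kaluza's positivity principle for log-convex sequences [8, 5]. The lattice property of maximizers of a supermodular function is classical [15]. The new steps are the delay inequality of Theorem 1 and its use at a maximizer selected by the best weights.

| Symbol | Meaning |
|---|---|
| $m$ | number of kernels |
| $d$ | number of projections per kernel |
| $b$ | number of bits in a code |
| $s$ | vector of kernel values of a pair of images |
| $D(s)$ | expected Hamming distance of such a pair |
| $\vartheta(\rho)$ | $\frac2\pi\arccos\rho$ |
| $\Delta$ | set of probability vectors in $\mathbb R^m$ |
| $\varphi,\Phi$ | standard normal density and distribution function |

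**Table 1: Notation**

## 3. ANALYSIS OF MULTI-KERNEL HASH BITS

### 3.1 Multi-Kernel Codes

Let $\kappa_1,\dots,\kappa_m$ be positive semidefinite kernels, normalized so that $\kappa_l(\mathbf x,\mathbf x)=1$. The *profile* of two images is $s=(\kappa_l(\mathbf x,\mathbf y))_{l\le m}$.

Let $g_l(\mathbf x)\in\mathbb R^d$ consist of $d$ independent copies of the centered Gaussian process with covariance $\kappa_l$, independently for different $l$. These are the ideal projections that KLSH approximates, and we work with them throughout. For a pair with profile $s$, the vectors $X=(g_l(\mathbf x))_l$ and $Y=(g_l(\mathbf y))_l$ are standard Gaussian in $\mathbb R^{md}$. Their cross-covariance is block diagonal, with blocks $s_lI_d$.

A *multi-kernel bit* is $f(g_1(\mathbf x),\dots,g_m(\mathbf x))$ for any measurable $f:\mathbb R^{md}\to\{-1,1\}$. It is *balanced* if $\mathrm E f(X)=0$. A *multi-kernel code* is a tuple $(f_1,\dots,f_b)$ of such bits, which may be biased and may share projections. We also allow the tuple to be drawn at random from a finite list, independently of the projections. The *distance function* of the code is

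$$D(s)=\sum_{j=1}^b\Pr[f_j(X)\ne f_j(Y)].$$

It is a finite nonnegative combination of functions of the form $1-\mathrm E f(X)f(Y)$. If all bits are balanced, then $D(0)=b/2$.

The *allocation* $w\in\Delta$ is the code in which each bit independently picks kernel $l$ with probability $w_l$ and returns the sign of a fresh projection for that kernel. By [3], its distance function is $\frac b2\sum_l w_l\vartheta(s_l)$.

We write $\vee$ and $\wedge$ for the coordinate-wise maximum and minimum.

**LEMMA 1.** *Every distance function is continuous and coordinate-wise nonincreasing on $[0,1]^m$, and real analytic on $(-1,1)^m$. For $s,s'\in[0,1]^m$,*

$$D(s\vee s')+D(s\wedge s')\le D(s)+D(s').$$

PROOF. The Hermite expansion of $f$ gives $\mathrm E f(X)f(Y)=\sum_{\alpha\in\mathbb N^m}c_\alpha s^\alpha$, with $c_\alpha\ge0$ and $\sum_\alpha c_\alpha=1$. This proves the first sentence.

Split a monomial according to whether $s_l\ge s_l'$. Then $s^\alpha=AB$ and $(s')^\alpha=A'B'$, with $A\ge A'$ and $B\le B'$. The inequality follows from $AB'+A'B-AB-A'B'=(A-A')(B'-B)\ge0$. $\square$

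### 3.2 Threshold Bits

We next collect facts about a threshold bit with mean $x\in(-1,1)$ at correlation $1-e^{-t}$. Put $p=\Phi^{-1}(\frac{1+x}2)$ and, for $t\ge 0$, define

$$\tau(t)=(2e^t-1)^{-1/2},\qquad \sigma(x)=2\varphi(p),$$

$$H_t(x)=\tau(t)\,e^{p^2(1-\tau(t)^2)/2},\qquad \Gamma_t(x)=\int_t^\infty\sigma(x)^2H_v(x)\,dv .$$

The function $\tau$ decreases from 1 to 0. Its decay rate $\lambda(t)=-\tau'(t)/\tau(t)=1/(2-e^{-t})$ decreases from $1$ to $1/2$.

**LEMMA 2.** *We have*

$$\Gamma_0(x)=1-x^2,\qquad |\partial_x\Gamma_t|\le2,\qquad \partial_x^2\Gamma_t=-2H_t, \tag{2}$$

$$\vartheta(1-e^{-t})=\frac2\pi\int_t^\infty\tau(v)\,dv, \tag{3}$$

$$\sigma^2H_t\le\tau(t),\qquad \sigma^2|\partial_tH_t|\le\tau(t). \tag{4}$$

PROOF. Let $J$ be the probability that two standard normals with correlation $\rho=1-e^{-t}$ are both at most $p$. Note that $\tau^2=(1-\rho)/(1+\rho)$ and $d\rho/dt=1-\rho$. The standard formulas for the bivariate normal distribution are

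$$\partial_\rho J=\frac{e^{-p^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}},\qquad \partial_pJ=2\varphi(p)\Phi(\tau p).$$

The first gives

$$4\,\partial_tJ=\tfrac2\pi\,\tau\, e^{-p^2(1+\tau^2)/2}=\sigma^2H_t,$$

so $\Gamma_t=4(\Phi(p)-J)$. At $t=0$ this equals $1-x^2$. At $x=0$ it equals $\vartheta(\rho)$, which is (3). Since $dx/dp=2\varphi(p)$, the second formula gives $\partial_x\Gamma_t=2-4\Phi(\tau p)$. Differentiating once more completes (2).

Finally, $\sigma^2H_t\le\tau e^{-p^2\tau^2}$ and $\partial_tH_t=-\lambda(1-p^2\tau^2)H_t$. Since $|1-y|e^{-y}\le1$ for $y\ge0$, we obtain (4). $\square$

Write $(\nu*\tau)(t)=\int_0^t\nu(v)\tau(t-v)\,dv$, and define $\nu*H$ in the same way for each fixed $x$.

**LEMMA 3.** *There is a continuous $\nu:[0,\infty)\to[0,\infty)$ such that*

$$\nu*\tau=\tau'+\tau,\qquad \int_0^\infty\nu=1-\frac2\pi,\qquad \nu*H\le\partial_tH+H .$$

PROOF. Let $\nu$ solve the Volterra equation

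$$\nu(t)=-\lambda'(t)\tau(t)+\int_0^t\nu(v)\,\tau(t-v)\big(\lambda(t-v)-\lambda(t)\big)\,dv. \tag{5}$$

Its forcing term and its integral kernel are continuous, and they are nonnegative because $\lambda$ decreases. Picard iteration therefore converges locally uniformly to a continuous solution $\nu\ge0$.

Put $y=\nu*\tau-\tau'-\tau$, so that $y(0)=0$. Using $\tau'+\lambda\tau=0$ and $\tau''+\lambda\tau'=-\lambda'\tau$, we get

$$y'+\lambda y=\nu(t)+\int_0^t\nu(v)\tau(t-v)\big(\lambda(t)-\lambda(t-v)\big)dv+\lambda'\tau ,$$

which vanishes by (5). Hence $y=0$, the first claim.

By (3), $\int_0^\infty\tau=\pi/2$. Integrating the first claim over $[0,\infty)$ gives $\frac\pi2\int\nu=\frac\pi2-1$, the second claim.

For the third, write $H_t=\tau(t)K_t$, where $K_t=e^{p^2(1-\tau(t)^2)/2}$ is nondecreasing in $t$. Then

$$(\nu*H)_t\le(\nu*\tau)(t)\,K_t=(\tau'+\tau)K_t\le\partial_tH_t+H_t.\qquad\square$$

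### 3.3 A Delay Inequality

We now change coordinates. For $r\in\mathbb R^m$, put $s_l(r)=1-e^{-\max(r_l,0)}$ and

$$G(r)=D(s(r)),\qquad G_l(r)=\vartheta(s_l(r)).$$

With $\mathbf 1=(1,\dots,1)$, define the linear operator

$$\mathcal AG(r)=\sum_{l=1}^m\partial_lG(r)+G(r)-\int_0^\infty\nu(a)\,G(r-a\mathbf 1)\,da .$$

**THEOREM 1.** *Let $r\in(0,\infty)^m$. Then $\mathcal AG_l(r)=0$ for every $l$, and $\mathcal AG(r)\ge0$ for every multi-kernel code.*

PROOF. By (3), for every $a\ge0$,

$$G_l(r-a\mathbf 1)=\frac2\pi\int_{r_l}^\infty\tau(v-a)\,1_{\{v>a\}}\,dv.$$

Also $\partial_lG_l(r)=-\frac2\pi\tau(r_l)=\frac2\pi\int_{r_l}^\infty\tau'$. Hence

$$\mathcal AG_l(r)=\frac2\pi\int_{r_l}^\infty(\tau'+\tau-\nu*\tau)=0.$$

For the second claim, linearity lets us assume that $D(s)=1-\mathrm E f(X)f(Y)$, where $f$ is not almost everywhere constant.

*Step 1: a martingale.* For $t\in\mathbb R$, let $\rho_l(t)=s_l(r+t\mathbf 1)$. Let $B_1,\dots,B_m$ be independent standard Brownian motions in $\mathbb R^d$. At time $t$ we reveal each $B_l$ up to its own time $\rho_l(t)$. The conditional expectation of $f(B_1(1),\dots,B_m(1))$ is then

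$$M_t=u\big(t,(B_l(\rho_l(t)))_l\big),\qquad u(t,y)=\mathrm E f\big((y_l+\sqrt{1-\rho_l(t)}\,Z_l)_l\big),$$

where $Z$ is standard Gaussian in $\mathbb R^{md}$. This is a continuous martingale with values in $(-1,1)$, and it is constant for $t\le-\max_l r_l$.

Two conditionally independent completions of the Brownian motions have endpoints distributed as $(X,Y)$ with profile $\rho(t)$. Therefore

$$\gamma(t):=G(r+t\mathbf 1)=\mathrm E[1-M_t^2].$$

*Step 2: its speed.* By Itô's formula, the quadratic variation of $M$ has density $q_t=\sum_l\rho_l'(t)|\nabla_lu|^2$. Except at finitely many times, $\rho_l'$ equals $0$ or $1-\rho_l$.

Let $\psi(Z)$ denote the integrand in the definition of $u$, at the current point. It takes values $\pm1$ and has mean $x=M_t$. Gaussian integration by parts gives $\sqrt{1-\rho_l}\,\nabla_lu=\mathrm E_Z[\psi(Z)Z_l]$, so $q_t\le|\mathrm E_Z[\psi(Z)Z]|^2$. For any unit vector $e$,

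$$\mathrm E_Z[\psi(Z)\langle e,Z\rangle]\le\mathrm E_Z|\langle e,Z\rangle+p|-px=2\varphi(p).$$

Hence $\delta_t:=\sigma(M_t)^2-q_t$ satisfies $0\le\delta_t\le\sigma(M_t)^2$.

*Step 3: a representation of $\gamma$.* Apply Itô's formula to $v\mapsto\Gamma_{t-v}(M_v)$ on $[v_0,t]$. By (2), the drift is $\delta_vH_{t-v}(M_v)$. The stochastic integral has mean zero because $\partial_x\Gamma$ and $M$ are bounded. The final value is $1-M_t^2$, and by (4) the initial value tends to zero uniformly as $v_0\to-\infty$. Thus, for all $t\in\mathbb R$,

$$\gamma(t)=\int_{-\infty}^t\mathrm E\big[\delta_v\,H_{t-v}(M_v)\big]\,dv. \tag{6}$$

*Step 4: the inequality.* Since all $r_l>0$, the function $\gamma$ is differentiable at $0$, with $\gamma'(0)=\sum_l\partial_lG(r)$. For $\eta>0$, drop the nonnegative contribution of $[0,\eta]$ to (6). This gives

$$\gamma(\eta)-\gamma(0)\ge\int_0^\infty\mathrm E\big[\delta_{-v}\,(H_{v+\eta}-H_v)(M_{-v})\big]\,dv .$$

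Divide by $\eta$ and let $\eta\to0$. By (4) the integrands are dominated by $\tau(v)$, so

$$\gamma'(0)\ge\int_0^\infty\mathrm E\big[\delta_{-v}\,(\partial_tH)_v(M_{-v})\big]\,dv .$$

Tonelli's theorem and (6) give

$$\int_0^\infty\nu(a)\gamma(-a)\,da=\int_0^\infty\mathrm E\big[\delta_{-v}\,(\nu*H)_v(M_{-v})\big]\,dv .$$

Combining these two relations with (6) at $t=0$, we obtain

$$\mathcal AG(r)\ge\int_0^\infty\mathrm E\big[\delta_{-v}\,(\partial_tH+H-\nu*H)_v(M_{-v})\big]\,dv .$$

The right side is nonnegative by Lemma 3. $\square$

Theorem 1 replaces the nonlinear constraint that a bit takes values $\pm1$ by a linear inequality, which every allocation satisfies with equality. It applies only where all kernel values are positive. The choice of weights in the next section overcomes this restriction.

## 4. OPTIMALITY OF BIT ALLOCATION

### 4.1 Overview

Given a code, we choose the allocation that minimizes the largest advantage of the code over all profiles. If this advantage is positive, the optimality of the weights and Lemma 1 yield a profile of largest advantage whose coordinates are all positive. Theorem 1 rules out such a profile.

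### 4.2 The Main Theorem

**THEOREM 2.** *For every multi-kernel code there is $w\in\Delta$ such that*

$$D(s)\ge D(0)\sum_{l=1}^mw_l\,\vartheta(s_l)\qquad\text{for all }s\in[0,1]^m.$$

*In particular, if the bits are balanced, the allocation $w$ of the same length has no larger expected Hamming distance at any profile in $[0,1]^m$, and the same distance at profile $0$.*

PROOF. The claim is trivial if $D(0)=0$, so rescale to $D(0)=1$. Fix $R>0$, let $Q=[0,R]^m$, and define

$$F_w=\sum_lw_lG_l-G,\qquad \epsilon(w)=\max_{r\in Q}F_w(r).$$

The function $\epsilon(\cdot)$ is continuous, so it has a minimizer $w\in\Delta$. Suppose that $\epsilon=\epsilon(w)>0$, and let $S\subset Q$ be the compact set on which $F_w=\epsilon$. Since $F_w(0)=0$, we have $0\notin S$.

*Step 1: $S$ is closed under $\vee$.* Each $G_l$ depends on one coordinate only. For $r,r'\in S$, Lemma 1 therefore gives $F_w(r\vee r')+F_w(r\wedge r')\ge2\epsilon$. Neither term exceeds $\epsilon$, so $r\vee r'\in S$.

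*Step 2: for each $l$, some $r\in S$ has $r_l>0$.* Suppose that $r_l=0$ throughout $S$. If $w_l=0$, then $F_w$ is nondecreasing in $r_l$. We could then increase $r_l$ without leaving $S$, which is a contradiction.

So $w_l>0$. For small $\eta>0$, remove mass $\eta$ from $w_l$ and spread it equally over all $m$ kernels. The resulting $w'\in\Delta$ satisfies

$$F_{w'}=F_w+\eta\Psi,\qquad \Psi=\frac1m\sum_jG_j-G_l .$$

At each point of $S$ we have $G_l=1$, and some $G_j<1$ because the point is not $0$. Thus $S$ lies in the open set $O=\{\Psi<0\}$. On $Q\cap O$ we have $F_{w'}<\epsilon$. On the compact set $Q\setminus O$, the function $F_w$ is bounded away from $\epsilon$, so $F_{w'}<\epsilon$ there as well when $\eta$ is small. Hence $\epsilon(w')<\epsilon$, contrary to the choice of $w$.

*Step 3: the contradiction.* By Steps 1 and 2, $S$ contains a point $r^*$ with all coordinates positive. Each coordinate can be decreased within $Q$, so $\partial_lF_w(r^*)\ge0$ for all $l$. For $a\ge0$,

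$$F_w(r^*-a\mathbf 1)=F_w\big((r^*-a\mathbf 1)\vee0\big)\le\epsilon.$$

Since $\nu\ge 0$, it follows that

$$\mathcal AF_w(r^*)\ge\epsilon-\epsilon\int_0^\infty\nu=\frac{2\epsilon}\pi>0 .$$

But Theorem 1 gives $\mathcal AF_w(r^*)=-\mathcal AG(r^*)\le0$.

We conclude that for every $R$ some $w\in\Delta$ satisfies the required inequality on $[0,1-e^{-R}]^m$. Let $R\to\infty$ along a sequence on which these weights converge. The limit satisfies the inequality on $[0,1)^m$, and by continuity on $[0,1]^m$. $\square$

### 4.3 Strictness and Sharpness

Allocations attain equality in Theorem 2 at every profile. Among individual balanced bits, only single-kernel hyperplanes do so.

**THEOREM 3.** *Let $f$ be a balanced multi-kernel bit that is not almost everywhere the sign of a linear function of the projections of one kernel. Then the inequality of Theorem 2 is strict for almost every $s\in[0,1]^m$.*

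PROOF. Both sides are analytic on $(0,1)^m$. If they agree on a set of positive measure, they agree on all of $[0,1]^m$, and so

$$\mathrm E f(X)f(Y)=\frac2\pi\sum_lw_l\arcsin s_l .$$

The coefficient of $s_l$ on the left is $|\mathrm E[f(Z)Z_l]|^2$. Hence $e=\sqrt{\pi/2}\,\mathrm E[f(Z)Z]$ is a unit vector whose $l$-th block has squared norm $w_l$. Moreover,

$$\mathrm E[f(Z)\langle e,Z\rangle]=\sqrt{2/\pi}=\mathrm E|\langle e,Z\rangle|,$$

so $f(z)=\operatorname{sign}\langle e,z\rangle$ almost everywhere. The first display now reads $\arcsin(\sum_lw_ls_l)=\sum_lw_l\arcsin s_l$. Taking $s$ to be the $l$-th unit vector gives $\arcsin w_l=\pi w_l/2$, which forces $w_l\in\{0,1\}$. Thus $e$ lies in a single block, contrary to the assumption. $\square$

The loss from combining kernels inside a bit can be large. Fix $0<\theta\le\pi/2$, and consider the $m$ profiles in which one kernel equals $\cos\theta$ and all the others equal 1. Under the uniform allocation, a bit separates each such pair with probability $\theta/(\pi m)$.

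Now hash a weighted kernel $\sum_l\alpha_l\kappa_l$ with $\alpha\in\Delta$, as in the KLSH-Weight baseline of [17]. Some $\alpha_l$ is at least $1/m$, and the corresponding pair is separated with probability at least

$$\frac1\pi\arccos\Big(1-\frac{1-\cos\theta}m\Big)\ge\frac{2\sin(\theta/2)}{\pi\sqrt m}\ge0.9\sqrt m\cdot\frac{\theta}{\pi m}.$$

Theorem 2 does not extend to all profiles in $[-1,1]^m$. For $m=2$, $d=1$ and $f=\operatorname{sign}(z_1+z_2)$, we have $D(s)/D(0)=4/3$ at both $s=(-1,0)$ and $s=(0,-1)$. The values of $\sum_lw_l\vartheta(s_l)$ at these two profiles add up to $3>8/3$, whatever $w$ is.

## 5. CONSEQUENCES FOR IMAGE RETRIEVAL

### 5.1 Boosting

In each round, BMKLSH reweights the training queries and selects one kernel. When bits are scored by collision probability, no balanced multi-kernel bit would be a better selection.

**COROLLARY 1.** *(i) For every distribution $\mu$ on $[0,1]^m$ and every balanced multi-kernel bit,*

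$$\mathrm E_{s\sim\mu}\Pr[f(X)\ne f(Y)]\ge\min_l\ \mathrm E_{s\sim\mu}\frac{\arccos s_l}\pi .$$

*A hyperplane for the minimizing kernel attains this bound.*

*(ii) For training profiles $s^1,\dots,s^N\in[0,1]^m$, the least value of $\max_iD(s^i)$ over all multi-kernel codes with $b$ balanced bits is the value of the linear program*

$$\min_{w\in\Delta}\ \max_{i\le N}\ \frac b\pi\sum_lw_l\arccos s^i_l .$$

PROOF. For (i), average Theorem 2 over $\mu$. For (ii), Theorem 2 gives the lower bound, and the optimal allocation attains it. $\square$

### 5.2 Mean Average Precision

Xia et al. evaluate a code by mean Average Precision (mAP). We treat this criterion in the following *planted model*. Each query has one relevant image, and their profile lies in $[0,1]^m$ and may vary with the query. The remaining images form a background. In every kernel, they are orthogonal to each other, to the query, and to the relevant image. Images are ranked by Hamming distance with ties broken at random, so Average Precision is the reciprocal rank of the relevant image.

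**COROLLARY 2.** *In the planted model, fix any distribution of queries. For any $b$ balanced multi-kernel bits that use independent projections, there are nonnegative integers with $b_1+\dots+b_m=b$ such that using $b_l$ independent hyperplanes for kernel $l$ gives at least the same expected mAP.*

PROOF. Apply Theorem 2 to the $j$-th bit to obtain $w^j\in\Delta$. Independently for each $j$, replace that bit by a hyperplane for a kernel drawn from $w^j$.

Fix a query. Under both codes, the background distances are independent $\mathrm{Binomial}(b,1/2)$ variables, independent of the distance to the relevant image. Given the latter distance, the expected reciprocal rank is therefore the same nonincreasing function of it under both codes.

That distance is a sum of independent Bernoulli variables, and the replacement increases none of their means. Hence expected Average Precision does not decrease for any query. Averaging over queries, some outcome of the kernel draws has at least the original expected mAP. This outcome determines the integers $b_l$. $\square$

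### 5.3 Schemes Without Projections

The bound also constrains any hashing scheme whose guarantee is stated in terms of kernel values and holds for all databases. The scheme may inspect the entire database before choosing its code.

**COROLLARY 3.** *Fix $b$, and let $L,U:[-1,1]^m\to\mathbb R$ be continuous. Suppose that every finite database with any $m$ normalized kernels has a random $b$-bit encoding under which every pair with profile $s$ has expected Hamming distance in $[L(s),U(s)]$. Then there is $w\in\Delta$ with*

$$U(s)\ge L(0)\sum_lw_l\vartheta(s_l)\qquad\text{for all }s\in[0,1]^m.$$

PROOF. Let $N_d$ be a finite $1/d$-net of the unit sphere in $\mathbb R^d$. Take the database $N_d^m$, with $\kappa_l$ the inner product of the $l$-th components. Map $z\in\mathbb R^{md}$ into the database by rounding each $z_l/|z_l|$ to a nearest point of $N_d$. Composing this map with the encoding gives a multi-kernel code, since a finite database has only finitely many encodings. Let $D_d$ be its distance function, and let $w^d$ be given by Theorem 2.

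If $(X,Y)$ has profile $s$, then the profile of the rounded pair tends to $s$ in probability as $d\to\infty$, by the law of large numbers. Thus $\limsup_d D_d(s)\le U(s)$ and $\liminf_d D_d(0)\ge L(0)$. Pass to a subsequence on which $w^d$ converges. $\square$

## 6. CONCLUSIONS

We asked whether a hash bit gains anything by depending on several kernels. For Gaussian projections and nonnegative kernel values, it does not: measured against the distance between unrelated images, every code is matched or beaten on all pairs by one bit allocation. The family of codes searched by BMKLSH therefore contains, in its idealized form, an optimal code among those with independent balanced bits in the planted model. We do not claim that the boosting procedure finds this code.

Two questions remain open. The first concerns backgrounds that resemble the query in some kernels, where it also matters to keep certain distances large. The second is to find the sharp form of Theorem 2 for a bit of prescribed nonzero mean, which would bear on hash tables with many small buckets.
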